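# Weak Private Information Retrieval on Graphs: Sparse Schemes and a Converse that Match for Large $\epsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval when $K$ files lie on the edges of a simple graph whose vertices are $N$ non-colluding servers, and the probability of each query may vary by a factor of at most $e^\epsilon$ with the requested file. For the complete graph with $\epsilon$ fixed, the capacity was known to lie between $(4/3-o(1))/N$ and $(2e^{3\epsilon}+o(1))/N$. We give a protocol for one-bit files whose expected download is at most $3/2+\sqrt2\,Ne^{-\epsilon/2}$ on every graph, and a converse for all zero-error protocols, linear or not. Let $F(z)=\min_{s\in\{1,2,\dots\}}(s+z/s)$. We prove that the optimal download per file bit is $(1+o(1))F(Ke^{-\epsilon})$ in two regimes: on complete and balanced complete bipartite graphs as $\epsilon\to\infty$, uniformly in $N$, and on every graph as $e^\epsilon/N\to\infty$. For the two complete families it is $\Theta(1+Ne^{-\epsilon/2})$ for all $N$ and $\epsilon$. For the same families, with $\epsilon$ fixed and $N\to\infty$, we place $N$ times the capacity in an interval of length at most one.

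## I. INTRODUCTION

In Private Information Retrieval (PIR), a client downloads a file from several servers and hides its index from each of them [1]. The rate of a protocol is the file size divided by the expected download, and the capacity is the supremum of the rates. Sun and Jafar determined the capacity for fully replicated storage [2].

Raviv, Tamo and Yaakobi [3] introduced graph-based storage, in which servers are vertices and each file is kept at the two ends of an edge. Bounds for many graph families followed in [4], [5]. Under perfect privacy, Ge, Wang, Xu and Zhang [6] showed that the capacity of the complete graph $K_N$ is asymptotically between $4/(3N)$ and $1.3922/N$. For $K_{N/2,N/2}$ the corresponding bounds are $4/(3N)$ and $1.5415/N$ [6], [7].

Weak PIR gives up some privacy in return for a higher rate. We use $\epsilon$-privacy, which bounds the likelihood ratio of every query by $e^\epsilon$. It is due to Toledo, Danezis and Goldberg [8], and was developed for replicated servers in [9], [10]. For graphs, Vidya, Anand and Krishnan [11] biased the coins of the protocol in [7] and computed its mutual information and maximal leakage. A separate line of work relaxes which indices must be hidden from which server [13], [14].

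The closest work is that of Seshadri and Krishnan [12], who analyzed the protocol of [11] under $\epsilon$-privacy. On $K_N$, their main theorem gives a download of at least $N-1-e^{\epsilon/2}$. Its rate is therefore $(1+o(1))/N$ for every fixed $\epsilon$, below the perfectly private rate of [6]. Their converse for $K_N$ is $(2e^{3\epsilon}+o(1))/N$. These results leave open whether a fixed leakage can improve the rate on $K_N$ by an unbounded factor as $\epsilon$ grows. We show that it can, and that the capacity grows as $e^{\epsilon/2}/(\sqrt2N)$ when $1\ll e^{\epsilon}\ll N^2$.

Our contributions are organized as follows.

- Section II states the model.
- Section III gives two protocols for one-bit files. The first applies to every graph and every $\epsilon$, and downloads at most $3/2+(N-2)\sqrt{2/(2+e^\epsilon)}$ bits (Theorem 1). The second applies when $e^\epsilon\ge2N$, and downloads at most $(1+Ne^{-\epsilon})F(Ke^{-\epsilon})$ bits (Theorem 2).
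- Section IV proves that on a graph of maximum degree $\Delta$, every zero-error protocol downloads at least $\max\{\sqrt{Ke^{-\epsilon}},\,F(Ke^{-\epsilon})-4\Delta e^{-\epsilon}\}$ bits per file bit (Theorem 3). This determines the capacity of every graph asymptotically when $e^\epsilon/N\to\infty$.
- Section V treats $K_N$ and $K_{N/2,N/2}$. For these graphs the bounds match asymptotically as $\epsilon\to\infty$, with no condition on $N$ (Theorem 4).

Several ingredients come from earlier work. Cancelling undesired files by adding all answers is the mechanism of [3], [6], [7]. Sparse queries and dummy requests were used for $\epsilon$-privacy in [8], and the decoding step of our second protocol is that of the star-graph schemes in [4], [7]. The converse draws on outer bounds for exact-repair regenerating codes. Those were proved for linear codes in [15], [16], [17], and Tian [18] recently extended them to nonlinear codes by conditional copying. Lemmas 1 and 2 are a version of that type of argument for independent files, modelled on the iterated subspace intersections of [15]. We prove them in full. What we add is a way to split the resulting inequality between the two servers that hold a file (Lemma 3), and to combine it with the privacy constraint.

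*Notation:* We write $[m]=\{1,\dots,m\}$, $X_{>j}=(X_{j+1},\dots,X_m)$, and similarly for other index ranges. Also $t^+=\max\{t,0\}$, and $\oplus$ is addition over $\mathbb F_2$. Throughout,

$$\lambda=e^\epsilon,\qquad F(z)=\min_{s\in\{1,2,\dots\}}\Big(s+\frac zs\Big).$$

For $z>0$, the minimum is attained at an $s$ with $s(s-1)\le z\le s(s+1)$. For this $s$ we have $F(z)^2-4z=(s-z/s)^2\le 1$. Hence

$$4z\le F(z)^2\le 4z+1,\qquad 1\le F(z)\le 1+z. \tag{1}$$

## II. SYSTEM MODEL AND PRELIMINARIES

### A. Storage Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ vertices, $K$ edges and no isolated vertex. We write $d_n$ for the degree of $n$, $\Delta$ for the maximum degree and $\alpha$ for the independence number. Each edge $k=\{u,v\}$ carries a file $W_k=W_{u,v}$, held by servers $u$ and $v$. The files are independent and uniform on $\{0,1\}^L$. Our protocols have $L=1$, and our converse allows any $L$.

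### B. PIR Protocol

The requested index $\theta$ is uniform on $\mathcal E$. The client draws discrete queries $Q_1,\dots,Q_N$, which together with $\theta$ are independent of the files. On query $q$, server $n$ returns a function $A_n(q)$ of its files, and we put $A_n=A_n(Q_n)$. Correctness means

$$H(W_\theta\mid\theta,Q_{[N]},A_{[N]})=0. \tag{2}$$

The download per file bit is

$$D=\frac1L\sum_{n\in\mathcal V}H(A_n\mid Q_n),$$

and the rate is $1/D$.

This is the model of [12], where (2) is written without $\theta$ in the conditioning. The difference has no effect. That condition implies (2). Conversely, appending additive secret shares of $\theta$ to two queries makes $\theta$ a function of $Q_{[N]}$, without changing the privacy or the download.

### C. $\epsilon$-Privacy and Capacity

A protocol is $\epsilon$-private if

$$\mathbb P(Q_n=q\mid\theta=k)\le\lambda\,\mathbb P(Q_n=q\mid\theta=k') \tag{3}$$

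for all servers $n$, queries $q$ and edges $k,k'$. Since an answer is a function of the query and the files, (3) also bounds the likelihood ratio of a server's whole view. Let $D_\epsilon(\mathcal G)$ be the infimum of $D$ over all $L$ and all correct $\epsilon$-private protocols. The capacity is $C_\epsilon(\mathcal G)=1/D_\epsilon(\mathcal G)$.

## III. $\epsilon$-PRIVATE RETRIEVAL SCHEMES FOR GENERAL GRAPHS

In the protocol of [11], [12], a server is silent only if the coins of all its upstream neighbors take prescribed values. In a dense graph this almost never happens. We instead choose the responding servers first, and then use only the edges between them.

### A. The Sparse Protocol

The parameters are $\eta\in(0,1]$, $\beta\in[0,1]$ and a number $a_n\in(0,1)$ for each server. Put $\rho_n=\eta a_n$. All random choices below are independent.

**Query Generation:**

*Step 1: Active servers.* Each server $w\notin\theta$ is active with probability $a_w$. One endpoint of $\theta$, chosen uniformly, is the *lead* and is active. The other endpoint is active with probability $\beta$.

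*Step 2: Edge bits.* An edge with an inactive endpoint gets bit $0$. An edge between two active servers outside $\theta$ gets its own $\mathrm{Bern}(\eta)$ bit. Each active $w\notin\theta$ also has one coin $c_w\sim\mathrm{Bern}(\eta)$, and every edge from $w$ to an active endpoint of $\theta$ gets the bit $c_w$.

*Step 3: Queries.* An inactive server receives the null query $\bot$. An active server $n$ receives the vector $q\in\mathbb F_2^{d_n}$ of the bits on its edges, indexed by its neighbors. The edge $\theta$ is the one exception: its coordinate is $1$ at the lead and $0$ at the other endpoint.

**Server Responses and Correctness:**

An active server $n$ returns $\bigoplus_w q_wW_{n,w}$, and an inactive server returns nothing. Any edge other than $\theta$ with bit $1$ has two active endpoints, so its file occurs in exactly two answers. The file $W_\theta$ occurs in exactly one. The sum of the answers is therefore $W_\theta$, and

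$$D\le1+\beta+\max_{k\in\mathcal E}\sum_{w\notin k}a_w. \tag{4}$$

### B. Guarantees for the Sparse Protocol

Define

$$a(\lambda)=\begin{cases}\dfrac{\lambda+8}{4\lambda+8},&1\le\lambda\le4,\\[2mm] \dfrac{2}{1+\sqrt{1+2\lambda}},&\lambda\ge4.\end{cases}$$

This function decreases strictly from $a(1)=3/4$. It satisfies

$$a(\lambda)\le\sqrt{2/(2+\lambda)}. \tag{5}$$

Indeed, after squaring, (5) reads $\lambda^2\le16\lambda$ on the first range and $\sqrt{1+2\lambda}\ge1$ on the second.

**Theorem 1.** *With suitable parameters, the sparse protocol is $\epsilon$-private and has the following download.*

*(a) For every graph and every $\epsilon\ge0$,*
$$D\le\tfrac32+(N-2)\,a(\lambda).$$

*(b) For every triangle-free graph and every $\epsilon\ge0$,*
$$D\le1+\frac{N-1}{\sqrt{1+\lambda}}.$$

*(c) For every graph and $\lambda\ge8$,*
$$D\le\frac32+\frac{N-\alpha}2+\frac{4\alpha}\lambda.$$

For comparison, the general bound in [12, Corollary 1] is $(N-\alpha)+\alpha/(1+\sqrt\lambda)$ whenever some server has two upstream edges. Part (a) makes the coefficient of $N$ tend to zero with $\lambda^{-1/2}$ regardless of $\alpha$. Part (c) improves the decay of the term in $\alpha$ from $\lambda^{-1/2}$ to $\lambda^{-1}$.

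### C. Proof of Theorem 1

For a server $n$ and $q\in\mathbb F_2^{d_n}$, let

$$\Lambda=\frac{\mathbb P(Q_n=q\mid\theta=\{u,v\})}{a_n\prod_{w}\rho_w^{q_w}(1-\rho_w)^{1-q_w}},$$

where the product runs over the neighbors of $n$. The denominator does not depend on $\theta$.

**Claim 1.** *Up to exchanging $u$ and $v$, the ratio $\Lambda$ is given by the following table.*

| Server $n$ | Coordinates | $\Lambda$ |
|---|---|---|
| $n=u$ | $q_v=1$ | $\Lambda_1=\dfrac1{2a_u\rho_v}$ |
| $n=u$ | $q_v=0$ | $\Lambda_2=\dfrac\beta{2a_u(1-\rho_v)}$ |
| adjacent to $u$ and $v$ | $(q_u,q_v)=(1,1)$ | $\Lambda_3=\dfrac{\beta\eta}{\rho_u\rho_v}$ |
| adjacent to $u$ and $v$ | $(q_u,q_v)=(1,0)$ | $\Lambda_4=\dfrac{(1-\beta)\eta}{2\rho_u(1-\rho_v)}$ |
| adjacent to $u$ and $v$ | $(q_u,q_v)=(0,0)$ | $\Lambda_5=\dfrac{1-\eta}{(1-\rho_u)(1-\rho_v)}$ |
| $n\ne v$, adjacent to $u$ only | $q_u=1$ | $\Lambda_6=\dfrac{(1+\beta)\eta}{2\rho_u}$ |
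| $n\ne v$, adjacent to $u$ only | $q_u=0$ | $\Lambda_7=\dfrac{2-(1+\beta)\eta}{2(1-\rho_u)}$ |
| adjacent to neither | any | $1$ |

*The last three values are weighted averages of $\Lambda_3,\Lambda_4,\Lambda_5$ and their versions with $u,v$ exchanged.*

*Proof:* Suppose $n$ is active. Its coordinates $q_w$ with $w\notin\theta$ are independent $\mathrm{Bern}(\rho_w)$ bits, since each needs $w$ to be active and one coin to equal $1$. They are also independent of its other coordinates and of the choices made at $u$ and $v$. Their factors therefore cancel in $\Lambda$.

Server $u$ is the lead with probability $1/2$, and is active without being the lead with probability $\beta/2$. This gives $\Lambda_1$ and $\Lambda_2$.

A server $n\notin\theta$ is active with probability $a_n$. Its coordinates at $u$ and $v$ are $c_n$ times the indicators that $u$ and $v$ are active. These indicators equal $(1,1)$ with probability $\beta$, and equal each of $(1,0)$ and $(0,1)$ with probability $(1-\beta)/2$. This gives $\Lambda_3,\Lambda_4,\Lambda_5$. The last three rows result from summing over the coordinates that are absent, which averages the ratios. ∎

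The null query has probability $(1-\beta)/2$ if $n\in\theta$, and $1-a_n$ otherwise. So (3) follows from two conditions:

- **(P1)** All values of $\Lambda$ that occur lie in one interval $[c,\lambda c]$.
- **(P2)** For each $n$, the numbers $(1-\beta)/2$ and $1-a_n$ are within a factor $\lambda$ of each other.

*Part (a).* Let $y=\min\{\lambda/2,\sqrt{1+2\lambda}-1\}$. The first term is the minimum exactly when $\lambda\le4$, and $1/2\le y\le\lambda/2$ always. Give all servers the same parameters

$$\beta=\frac12,\qquad\rho=\frac1{1+y},\qquad a=\frac{1+y^2/(2\lambda)}{1+y},\qquad\eta=\frac\rho a.$$

Substituting $y$ shows that $a=a(\lambda)$; for $\lambda\ge4$, use $y^2+2y=2\lambda$. Since $1-\rho=y\rho$ and $a-\rho=\rho y^2/(2\lambda)$,

$$2a\rho\,(\Lambda_1,\Lambda_2,\Lambda_3,\Lambda_4,\Lambda_5)=\Big(1,\ \frac1{2y},\ 1,\ \frac1{2y},\ \frac1\lambda\Big).$$

All five entries lie in $[1/\lambda,1]$, which proves (P1). The ratio in (P2) is $4(1-a)$. For $\lambda\le4$ it equals $3\lambda/(\lambda+2)\in[1,\lambda]$, and for $\lambda\ge4$ it lies in $[2,4]$. The download bound follows from (4).

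*Part (b).* Take $\eta=1$, $a_n=a=(1+\lambda)^{-1/2}$ and $\beta=a/(1+a)$. No server is adjacent to both $u$ and $v$, so $\Lambda_3,\Lambda_4,\Lambda_5$ do not occur. The other values are $1$ and

$$\Lambda_1=\frac1{2a^2},\qquad\Lambda_2=\Lambda_7=\frac1{2(1-a^2)},\qquad\Lambda_6=\frac{1+2a}{2a(1+a)}.$$

Because $2a^2\le1$, we have $\Lambda_2\le1\le\Lambda_6\le\Lambda_1$. Also $\Lambda_1/\Lambda_2=\lambda$, which proves (P1). The ratio in (P2) is $2(1-a^2)=2\lambda/(1+\lambda)\in[1,\lambda]$. Now apply (4) with $\beta\le a$.

*Part (c).* Take $\eta=\beta=1/2$. Set $a_n=4/\lambda$ on a largest independent set and $a_n=1/2$ elsewhere. Every edge $\{u,v\}$ has $a_ua_v\ge2/\lambda$, and every $\rho_n$ is at most $1/4$. Hence

$$\Lambda_1=\Lambda_3=\frac1{a_ua_v}\in\Big[4,\frac\lambda2\Big],\qquad\Lambda_2=\Lambda_4=\frac1{4a_u(1-\rho_v)}\in\Big[\frac12,\frac\lambda{12}\Big],\qquad\Lambda_5\in\Big[\frac12,1\Big].$$

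So (P1) holds with $c=1/2$. The ratio in (P2) lies in $[2,4]$, and (4) gives the bound. ∎

### D. A Protocol for $e^\epsilon\ge2N$

The next protocol explains the form of $F$. The client spends $s$ bits on decoding and about $K/(s\lambda)$ bits on decoys.

**Theorem 2.** *If $\lambda\ge2N$, every graph has an $\epsilon$-private protocol with $L=1$ and*

$$D\le\Big(1+\frac N\lambda\Big)F\Big(\frac K\lambda\Big).$$

*Proof:* A query is a set $S$ of edges at a server. The answer is the sum of their files, and $S=\emptyset$ gets no answer. Fix an integer $s\ge1$. Put $s_n=s$ if $d_n\ge2s-1$, and $s_n=1$ otherwise.

*Step 1: Retrieval.* Choose an endpoint $u$ of $\theta$ uniformly. Choose $S$ uniformly among the sets of $s_u$ edges at $u$ that contain $\theta$, and send it to $u$. For each $\{u,w\}\in S\setminus\{\theta\}$, ask $w$ for the single file $W_{u,w}$. These answers have at most $s$ bits in total, and their sum is $W_\theta$.

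Given $\theta=k$, let $p_k(n,S)$ be the probability that Step 1 sends the nonempty set $S$ to $n$. Put

$$p_k(n)=\sum_Sp_k(n,S),\qquad M(n,S)=\max_kp_k(n,S),\qquad M_n=\sum_SM(n,S).$$

Let $\sigma_w=(s_w-1)/(d_w-1)$, with $\sigma_w=0$ if $s_w=1$. This is the probability that a given edge other than $\theta$ enters $S$ when $w$ is the chosen endpoint. We have $\sigma_w\le1/2$ and $d_w\sigma_w\le s_w$. The first inequality gives $p_k(n)\le1/2$ for $n\notin k$, while $p_k(n)=1/2$ for $n\in k$.

As the chosen endpoint, $n$ can receive $\binom{d_n}{s_n}$ sets, each with probability at most $\frac12\binom{d_n-1}{s_n-1}^{-1}$. As a helper of its neighbor $w$, it receives the singleton $\{\{n,w\}\}$ with probability at most $\sigma_w/2$. Therefore

$$M_n\le\frac{d_n}{2s_n}+\frac12\sum_{w:\{n,w\}\in\mathcal E}\sigma_w\le N-1,$$

$$\sum_nM_n\le\sum_n\Big(\frac{d_n}{2s_n}+\frac{d_n\sigma_n}2\Big)\le\frac Ks+Ns.$$

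In the last step, a vertex with $s_n=s$ contributes at most $d_n/(2s)+s/2$, and any other vertex contributes $d_n/2\le s-1$.

*Step 2: Decoys.* If $\theta=k$ and server $n$ was not used in Step 1, send it the nonempty set $S$ with probability

$$\frac{\big(M(n,S)/\lambda-p_k(n,S)\big)^+}{1-p_k(n)},$$

and send $\emptyset$ otherwise. The numerators sum to at most $M_n/\lambda\le1/2-1/\lambda$, so these are valid probabilities.

A nonempty $S$ now has total probability $\max\{p_k(n,S),M(n,S)/\lambda\}$, which lies in $[M(n,S)/\lambda,M(n,S)]$. The empty query has probability in $[1/\lambda,1]$. Thus (3) holds. Finally,

$$D\le s+\frac1\lambda\sum_nM_n\le\Big(1+\frac N\lambda\Big)\Big(s+\frac K{s\lambda}\Big),$$

and we minimize over $s$. ∎

## IV. CONVERSE BOUND UNDER $\epsilon$-PRIVACY

We give each query of a server a nonnegative *credit* for each of its files. The total credit of a query is limited by the entropy of its answer. On the other hand, a file that is decoded with little help from other servers must have large credit at its two endpoints. A credit depends only on one server's query, so (3) compares its expectation under different requests.

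### A. Essential Inequalities

Let $U,X_1,\dots,X_m$ be independent random variables with finite ranges, and let $A=h(U,X_1,\dots,X_m)$. We define a *resampling process* that discloses information about the $X_j$ in rounds. Let $\pi_j^0$ be the law of $X_j$. Round $t\ge1$ has three steps.

1. Draw a fresh independent copy $\tilde X^t$ of $(X_1,\dots,X_m)$.
2. For each $j$, hold $\tilde X^t$ and the laws $\pi_i^{t-1}$ fixed, and let $\kappa_j^t(\cdot\mid x)$ be the law of
$$h(U',X_1',\dots,X'_{j-1},x,\tilde X^t_{>j}).$$
Here $U'$ has the law of $U$, each $X_i'$ has law $\pi_i^{t-1}$, and these variables are independent. Draw $Y_j^t$ from $\kappa_j^t(\cdot\mid X_j)$ with fresh randomness.
3. Define the law $\pi_j^t$ by $\pi_j^t(x)\propto\pi_j^{t-1}(x)\,\kappa_j^t(Y_j^t\mid x)$.

Let $\mathcal Y_j^t=(\tilde X^\tau,Y_i^\tau:\tau\le t,\ i\le j)$ be the record of the first $j$ coordinates, and let $\mathcal Y^t=\mathcal Y_m^t$. For example, if $A$ is the sum of $m$ uniform bits $X_j$, then round $t\le m$ discloses $X_t$ and nothing else.

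**Lemma 1.** *(a) Given $\mathcal Y_j^t$, the variables $U,X_1,\dots,X_m$ are independent. For $i\le j$ the law of $X_i$ is $\pi_i^t$, and the other variables keep their original laws.*

*(b) For $t\ge1$ and every function $T$ of $X_j$,*

$$H(T\mid\mathcal Y^t)=H(T\mid A,X_{>j},\mathcal Y^{t-1}). \tag{6}$$

*Proof:* By induction on $t$, the channel $\kappa_j^t$ is determined by $(\mathcal Y_{j-1}^{t-1},\tilde X^t)$, and $\pi_j^t$ is determined by $\mathcal Y_j^t$. The joint mass function of $(U,X_{[m]},\mathcal Y_j^t)$ is therefore

$$P_U(u)\prod_{i\le m}\pi_i^0(x_i)\prod_{\tau\le t}\Big[P(\tilde x^\tau)\prod_{i\le j}\kappa_i^\tau(y_i^\tau\mid x_i)\Big].$$

For a fixed record, this factors over $u,x_1,\dots,x_m$. This proves (a).

For (b), define

$$\Psi(\pi_1,\dots,\pi_j;\xi)=H\big(T(X_j')\mid h(U',X_1',\dots,X_j',\xi)\big),$$

where $U'$ has the law of $U$, $X_i'\sim\pi_i$, and these variables are independent. By (a), the right side of (6) equals $\mathbb E\,\Psi(\pi_{\le j}^{t-1};X_{>j})$.

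Again by (a), the left side is the expected entropy of $T$ under $\pi_j^t$. Given $(\mathcal Y^{t-1},\tilde X^t)$, the variable $X_j$ has law $\pi_j^{t-1}$, and $\pi_j^t$ is its posterior after one use of $\kappa_j^t$. So the left side equals $\mathbb E\,\Psi(\pi_{\le j}^{t-1};\tilde X_{>j}^t)$.

The laws $\pi_{\le j}^{t-1}$ are functions of $\mathcal Y_j^{t-1}$. This record is independent of $X_{>j}$ by (a), and of $\tilde X_{>j}^t$ by construction. The two vectors have the same law, so the two expectations agree. ∎

**Lemma 2.** *(a) For every $t\ge1$,*
$$\sum_jI(X_j;\mathcal Y^t)\le t\,I(A;X_{[m]}).$$

*(b) Let $T_0$ be a function of $U$, and let $T_j$ be a function of $X_j$ for each $j\in[m]\setminus\{i\}$. If $X_i$ is a function of $A$, $T_0$ and these $T_j$, then for every $r\ge1$,*

$$\sum_{t=1}^rH(X_i\mid\mathcal Y^t)\le rH(T_0)+\sum_{1\le j<i}H(T_j).$$

*Proof:* By (6), the conditional independence of the $X_j$, and the chain rule,

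$$\sum_j\big[H(X_j\mid\mathcal Y^{t-1})-H(X_j\mid\mathcal Y^t)\big]=\sum_jI(X_j;A\mid X_{>j},\mathcal Y^{t-1})=I(X_{[m]};A\mid\mathcal Y^{t-1}).$$

Since $U$ is independent of $(X_{[m]},\mathcal Y^{t-1})$, the variables $\mathcal Y^{t-1}-X_{[m]}-A$ form a Markov chain. The last term is thus at most $I(X_{[m]};A)$. Summing over the rounds proves (a).

For (b), write $T_{<i}=(T_1,\dots,T_{i-1})$. Then

$$\begin{aligned}H(X_i\mid\mathcal Y^t)&=H(X_i\mid A,X_{>i},\mathcal Y^{t-1})\\&=I(X_i;T_0,T_{<i}\mid A,X_{>i},\mathcal Y^{t-1})\\&\le H(T_0)+I(T_{<i};A,X_{\ge i}\mid\mathcal Y^{t-1})\\&\le H(T_0)+\sum_{1\le j<i}I(T_j;A,X_{>j}\mid\mathcal Y^{t-1})\\&=H(T_0)+\sum_{1\le j<i}\big[H(T_j\mid\mathcal Y^{t-1})-H(T_j\mid\mathcal Y^t)\big].\end{aligned}$$

The first and last lines use (6). The second uses the hypothesis, because $X_{>i}$ determines every $T_j$ with $j>i$. The third is the chain rule. The fourth applies the chain rule from $j=i-1$ downwards, and uses that $X_{>j}$ determines $T_{j+1},\dots,T_{i-1}$ and $X_{\ge i}$. The sum over $t$ telescopes. ∎

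Now fix a correct protocol. For $Z\subseteq\mathcal V$, let $R_Z$ be the collection of files on edges disjoint from $Z$. Define

$$\ell_n(q)=\frac{H(A_n(q))}L,\qquad f_n(q,Z)=\frac{H(A_n(q)\mid R_Z)}L,\qquad b_n(q,Z)=\ell_n(q)-f_n(q,Z).$$

Thus $b_n(q,Z)=I(A_n(q);R_Z)/L\ge0$. For an edge $k$ and a server $w\notin k$, the quantity $f_w(q,k)$ measures how much of the answer of $w$ can help to cancel interference at the ends of $k$.

**Lemma 3.** *Fix $Z\subseteq\mathcal V$ and an integer $r\ge1$. There are numbers $\phi_{n,w}(q)\ge0$, indexed by distinct $n,w\notin Z$ and by the queries $q$ of server $n$, with the following properties.*

*(a) For all $n\notin Z$ and all $q$,*
$$\sum_w\phi_{n,w}(q)\le\binom{r+1}2b_n(q,Z).$$

*(b) Let $k=\{u,v\}$ be an edge disjoint from $Z$, and let $(q_1,\dots,q_N)$ have positive probability given $\theta=k$. Then*

$$\phi_{u,v}(q_u)+\phi_{v,u}(q_v)\ge r-\frac12\sum_{w\notin k\cup Z}f_w(q_w,k)-r\sum_{w\in Z}f_w(q_w,k). \tag{7}$$

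*Proof:* Let $W_{n,w}$ be a constant whenever $\{n,w\}$ is not an edge. Given $n\notin Z$ and $q$, order the vertices outside $Z\cup\{n\}$ as $w_1,\dots,w_m$. Run the resampling process with

$$A=A_n(q),\qquad U=(W_{n,w})_{w\in Z},\qquad X_j=W_{n,w_j}.$$

Call its record $\mathcal Y^t(n)$. Define $\phi_{n,w}(q)$ as the average, over all orderings, of

$$\frac1L\sum_{t=1}^rI\big(W_{n,w};\mathcal Y^t(n)\big).$$

Here $I(A;X_{[m]})=I(A_n(q);R_Z)$, so (a) follows from Lemma 2(a).

For (b), order the vertices outside $k\cup Z$, together with one extra symbol $*$, uniformly at random. Reading $*$ as $v$ gives a uniform ordering for server $u$. Reading it as $u$ gives a uniform ordering for server $v$. Fix the ordering, and let $i$ be the position of $*$. Consider the *joint* process for

$$A=(A_u(q_u),A_v(q_v)),\qquad U=(W_{u,w},W_{v,w})_{w\in Z},$$
$$X_i=W_k,\qquad X_j=(W_{u,w_j},W_{v,w_j})\quad(j\ne i),$$

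and call its record $\mathcal Y^t$.

We first show that

$$I(W_k;\mathcal Y^t)\le I\big(W_k;\mathcal Y^t(u)\big)+I\big(W_k;\mathcal Y^t(v)\big). \tag{8}$$

Run the processes of $u$ and $v$ on the same files. In round $t$, draw one copy $\tilde X^t$ and give each process the components that it needs. Let all their other randomness be independent. Each of the two processes then has its correct law.

We claim that the pairs of their observations in the coordinates $j\le i$ are a realization of the joint process in those coordinates. Suppose inductively that, for every $j<i$, the joint posterior $\pi_j^{t-1}$ is the product of the two separate posteriors. For $j\le i$, Step 2 redraws only $U,X_1,\dots,X_{j-1}$, and none of these contains the shared file $W_k$. Each of them splits into a part read by $u$ and an independent part read by $v$. Hence the joint channel $\kappa_j^t$ is the product of the two separate channels. Step 3 then preserves the product form for $j<i$, which proves the claim.

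We may thus write $\mathcal Y_i^t=(B,O_u,O_v)$, where $B$ consists of the copies and $O_u,O_v$ are the observations of the two processes in the first $i$ coordinates. The copies are independent of $W_k$. Given $(B,W_k)$, the observations $O_u$ and $O_v$ are independent, since they depend on disjoint sets of the remaining files and on separate randomness. Using Lemma 1(a) for the first equality,

$$I(W_k;\mathcal Y^t)=I(W_k;\mathcal Y_i^t)=I(W_k;O_u,O_v\mid B)\le I(W_k;O_u\mid B)+I(W_k;O_v\mid B).$$

The components of $B$ not given to $u$ are independent of the files and of the process of $u$. So $I(W_k;O_u\mid B)\le I(W_k;\mathcal Y^t(u))$, and likewise for $v$. This proves (8).

Next, fix a value $\omega$ of $R_k$. The joint process does not involve $R_k$. For $w\notin k$, the answer $A_w(q_w)$ becomes a function $T_w^\omega$ of $(W_{u,w},W_{v,w})$. By (2), the file $W_k$ is a function of $A$ and the $T_w^\omega$. Lemma 2(b), with $T_0=(T_w^\omega)_{w\in Z}$, gives

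$$rL-\sum_{t=1}^rI(W_k;\mathcal Y^t)\le r\sum_{w\in Z}H(T_w^\omega)+\sum_{j<i}H(T_{w_j}^\omega).$$

The average of $H(T_w^\omega)$ over $\omega$ is $Lf_w(q_w,k)$. Each $w\notin k\cup Z$ precedes $*$ with probability $1/2$. Applying (8) and averaging over $\omega$ and the ordering yields (7). ∎

### B. The Converse for General Graphs

**Theorem 3.** *For every graph, every $L$ and every $\epsilon\ge0$, a correct $\epsilon$-private protocol satisfies*

$$D\ge\max\Big\{\sqrt{\frac K\lambda},\ \ F\Big(\frac K\lambda\Big)-\frac{4\Delta}\lambda\Big\}.$$

*Proof:* Let $\mathbb E_k$ denote expectation given $\theta=k$. For $w\notin k$ put $x_{k,w}=\mathbb E_kf_w(Q_w,k)$, and let

$$x_k=\sum_{w\notin k}x_{k,w},\qquad b_k=\sum_{w\notin k}\mathbb E_kb_w(Q_w,k).$$

Write $x$ and $b$ for the averages of $x_k$ and $b_k$ over the edges.

Suppose $\theta=k=\{u,v\}$. Once the queries and all other files are fixed, $W_k$ must be a function of the answers of $u$ and $v$. Hence $\ell_u(Q_u)+\ell_v(Q_v)\ge1$. Since $D=\sum_n\mathbb E\,\ell_n(Q_n)$, we obtain

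$$D\ge1+x+b. \tag{9}$$

*The first bound.* Apply Lemma 3 with $Z=\emptyset$, so that $b_n(q,Z)=\ell_n(q)$. Take $\mathbb E_k$ of (7) and sum over $k$. By (3), $\mathbb P(Q_n=q\mid\theta=k)\le\lambda\mathbb P(Q_n=q)$. As the credits are nonnegative,

$$K\Big(r-\frac x2\Big)\le\lambda\sum_{n,w}\mathbb E\,\phi_{n,w}(Q_n)\le\lambda\binom{r+1}2D.$$

With $x\le D-1$, this gives $\lambda r(r+1)D\ge K(2r+1-D)$. Choose $r=\lfloor D\rfloor\ge1$. Then $(D-r)(r+1-D)\ge0$, which is the same as $D(2r+1-D)\ge r(r+1)$. Therefore $\lambda D^2\ge K$.

*The second bound.* Fix an edge $g$ and apply Lemma 3 with $Z=g$. Take $\mathbb E_k$ of (7) and sum over the edges $k$ disjoint from $g$. By (3), $\mathbb E_k\phi_{n,w}(Q_n)\le\lambda\mathbb E_g\phi_{n,w}(Q_n)$. Lemma 3(a) then gives

$$\sum_{k:\,k\cap g=\emptyset}\Big[r-\frac{x_k}2-\Big(r-\frac12\Big)\sum_{w\in g}x_{k,w}\Big]\le\lambda\binom{r+1}2b_g.$$

Now sum over $g$. Each edge $k$ is disjoint from at least $K-2\Delta$ and at most $K$ edges, and each vertex lies in at most $\Delta$ edges. With $z=K/\lambda$ and $\delta=\Delta/K$, the result is

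$$\frac{r(r+1)}z\,b+\big(1+(2r-1)\delta\big)x\ge2r(1-2\delta). \tag{10}$$

This also holds for $r=0$, because $\delta\le1$.

Choose $s\ge1$ with $s(s-1)\le z\le s(s+1)$, and write $F=F(z)=s+z/s$. Average (10) over $r=s$ and $r=s-1$, giving weight $(z-s(s-1))/(2s)\in[0,1]$ to $r=s$. The mean of $r(r+1)$ is $z$, and the mean of $2r$ is $F-1$. Hence

$$b+\big(1+(F-2)\delta\big)x\ge(F-1)(1-2\delta).$$

If $x\ge F-1$, then (9) already gives $D\ge F$. Otherwise,

$$b+x\ge F-1-\delta(F-1)\max\{2,F\}.$$

By (1), we have $2(F-1)\le2z$ and $F(F-1)\le F^2-1\le4z$. So (9) gives $D\ge F-4\delta z=F-4\Delta/\lambda$. ∎

Combining Theorems 1–3 with (5) and $D\ge1$ gives the following.

**Corollary 1.** *(a) For every graph and $\lambda\ge2N$,*

$$1-\frac{4N}\lambda\le\frac{D_\epsilon(\mathcal G)}{F(K/\lambda)}\le1+\frac N\lambda.$$

*(b) If $K\ge cN^2$ for some $c>0$, then $D_\epsilon(\mathcal G)=\Theta(1+Ne^{-\epsilon/2})$ for all $\epsilon\ge0$, with constants that depend only on $c$.*

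**Remark 1.** When $\lambda/N\to\infty$, the capacity depends on the graph, to first order, only through its number of edges. Some condition of this kind is necessary. In a perfect matching $x=0$, so (9) and (10) with $r=1$ give $D\ge1+(K-2)/\lambda$. At $\lambda=N/8$ this tends to $5$, whereas $F(K/\lambda)=4$.

## V. SPECIAL GRAPHS

### A. Complete and Complete Bipartite Graphs

For the two families studied in [12], the condition $\lambda/N\to\infty$ can be weakened to $\lambda\to\infty$.

**Theorem 4.** *Let $\mathcal G$ be $K_N$ or $K_{N/2,N/2}$, and put $z=Ke^{-\epsilon}$.*

*(a) For all $N$ and $\epsilon\ge0$,*

$$\max\{1,\ \sqrt z,\ 2\sqrt z-4Ne^{-\epsilon}\}\le D_\epsilon(\mathcal G)\le2\sqrt z+\tfrac32.$$

*(b) For all $N$ and $e^\epsilon\ge16$,*

$$\Big|\frac{D_\epsilon(\mathcal G)}{F(z)}-1\Big|\le\frac32e^{-\epsilon/4}.$$

*(c) Fix $\epsilon\ge0$. Put $\mu=e^\epsilon/2$ for $K_N$ and $\mu=e^\epsilon$ for $K_{N/2,N/2}$. Then*

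$$\sqrt{1+\mu}\le\liminf_{N\to\infty}NC_\epsilon(\mathcal G)\le\limsup_{N\to\infty}NC_\epsilon(\mathcal G)\le\min\{2\sqrt\mu,\ 1+\sqrt{1+\mu}\}.$$

*Proof:* (a) The lower bound follows from (9), Theorem 3 and (1). For $K_N$, the upper bound follows from Theorem 1(a) and (5), since $(N-2)\sqrt{2/\lambda}\le2\sqrt z$. For $K_{N/2,N/2}$ it follows from Theorem 1(b), since $N/\sqrt\lambda=2\sqrt z$.

(b) Both families have $\Delta^2\le2K$ and $K\ge N^2/4$. By Theorem 3 and $F(z)\ge2\sqrt z$,

$$\frac{D_\epsilon}{F(z)}\ge1-\frac{2\Delta}{\sqrt{K\lambda}}\ge1-\frac{2\sqrt2}{\sqrt\lambda}\ge1-\frac32\lambda^{-1/4}.$$

For the upper bound, suppose first that $N\le\lambda^{3/4}$. Then $\lambda\ge2N$, and Theorem 2 gives $D_\epsilon/F(z)\le1+\lambda^{-1/4}$. If instead $N>\lambda^{3/4}$, then $F(z)\ge N/\sqrt\lambda\ge\lambda^{1/4}$. Part (a) gives $D_\epsilon\le F(z)+3/2\le(1+\frac32\lambda^{-1/4})F(z)$.

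(c) The lower bound follows from Theorem 1(a) and (5) for $K_N$, and from Theorem 1(b) for $K_{N/2,N/2}$. In both cases $N^2/z\to4\mu$, so $D_\epsilon\ge\sqrt z$ gives the upper bound $2\sqrt\mu$.

Both graphs are regular, so $\delta=2/N$ in (10). Let $\gamma=(1+\sqrt{1+\mu})/(2\mu)$, which solves $4\mu\gamma^2=1+4\gamma$. Take $r=\lceil\gamma N\rceil$. The coefficients of $b$ and $x$ in (10) then both tend to $4\mu\gamma^2$, and the right side is $(2\gamma+o(1))N$. By (9),

$$D_\epsilon\ge\frac{(1-o(1))N}{2\mu\gamma}=\frac{(1-o(1))N}{1+\sqrt{1+\mu}}.\qquad∎$$

In particular, as $e^\epsilon\to\infty$ with $e^\epsilon=o(N^2)$,

$$C_\epsilon(K_N)\sim\frac{e^{\epsilon/2}}{\sqrt2\,N},\qquad C_\epsilon(K_{N/2,N/2})\sim\frac{e^{\epsilon/2}}N.$$

### B. Comparison with Earlier Bounds

On $K_N$ with $N\ge3$, the protocol of [12] uses the bias $p=e^{\epsilon/2}/(1+e^{\epsilon/2})$. Its download formula is at least

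$$\sum_{j=1}^{N-1}(1-p^j)\ge N-1-e^{\epsilon/2}.$$

The sum stays bounded only if $1-p=O(N^{-2})$, that is, only if $\epsilon\ge4\ln N-O(1)$. By Theorem 4(a), a rate bounded away from zero is possible if and only if $\epsilon\ge2\ln N-O(1)$.

On $K_{N/2,N/2}$ with $\epsilon$ fixed, $N$ times the rate of [12] tends to $2/(2-p)$, which is less than $2$. Theorem 1(b) gives $\sqrt{1+e^\epsilon}$. This is larger for every $\epsilon$, including perfect privacy, where it is $\sqrt2$ against the value $4/3$ of [6], [7].

The table lists the limiting bounds on $NC_\epsilon$ as $N\to\infty$. Lower bounds are rounded down and upper bounds are rounded up.

| | $e^\epsilon=2$ | $e^\epsilon=4$ | $e^\epsilon=16$ | $e^\epsilon=100$ |
|---|---|---|---|---|
| $K_N$, achievable, [12] | 1 | 1 | 1 | 1 |
| $K_N$, achievable, [6] | 1.33 | 1.33 | 1.33 | 1.33 |
| $K_N$, achievable, Theorem 1(a) | **1.60** | **2.00** | **3.37** | **7.58** |
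| $K_N$, converse, Theorem 4(c) | **2.00** | **2.74** | **4.00** | **8.15** |
| $K_N$, converse, [12] | 16 | 128 | 8192 | $2\cdot10^6$ |
| $K_{N/2,N/2}$, achievable, [12] | 1.41 | 1.50 | 1.66 | 1.83 |
| $K_{N/2,N/2}$, achievable, Theorem 1(b) | **1.73** | **2.23** | **4.12** | **10.04** |
| $K_{N/2,N/2}$, converse, Theorem 4(c) | **2.74** | **3.24** | **5.13** | **11.05** |

**Remark 2.** At $\epsilon=0$ our converse is weaker than that of [6]. It gives $\sqrt2$ against $1.3922$ for $K_N$, and $2$ against $1.5415$ for $K_{N/2,N/2}$. Also, Theorem 1 charges a bit to every active server, even one whose query vector is zero. For small or very sparse graphs, its bounds can therefore exceed the download in [12].

## VI. CONCLUSION

We have shown that the optimal download under $\epsilon$-privacy is asymptotically $\min_s(s+Ke^{-\epsilon}/s)$, with the minimum over positive integers. This holds for complete and balanced complete bipartite graphs as $\epsilon\to\infty$, and for all graphs as $e^\epsilon/N\to\infty$. In these regimes, linear protocols on one-bit files are asymptotically optimal among all zero-error protocols.

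Two questions remain open. For the two complete families at fixed $\epsilon$, we bound $NC_\epsilon$ within an asymptotic interval of length at most one but do not find its limit. For sparse graphs with $e^\epsilon=o(N)$, our bounds need not agree in order, and the capacity depends on more than the number of edges.
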